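\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\GNIMC}{\texttt{GNIMC}}

\begin{document}

\title{Inductive Matrix Completion:\\ No Bad Local Minima by Two Reflections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inductive matrix completion (IMC) asks for a low rank matrix, given a sample of its entries and two subspaces that contain its columns and its rows. Zilber and Nadler proved that with enough samples, each critical point of the factorized IMC objective is a global minimum or a strict saddle. We give a simpler, self-contained proof of this theorem. Specifically, (i) we use two reflections to write down a direction of negative curvature, which is checked by two matrix identities and needs no balancing, no Procrustes-type inequality and no Eckart--Young theorem; (ii) we obtain the full theorem, with the same probability and a smaller constant in the sample size; and (iii) as a supplement, we give a short proof that their Gauss-Newton method converges quadratically.
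\end{abstract}

\section{Introduction}
Matrix completion is the task of reconstructing a rank-$r$ matrix $X^*\in\R^{n_1\times n_2}$ from a subset of its entries. In its inductive version (IMC) \cite{JD13}, one also knows feature matrices $A\in\R^{n_1\times d_1}$ and $B\in\R^{n_2\times d_2}$ for which $X^*=AM^*B^\top$. Only the $d_1\times d_2$ matrix $M^*$ is then unknown. A natural way to find it is to fit a product $UV^\top$ of two thin factors by least squares.

This fit is a non-convex problem. The main theorem of Zilber and Nadler \cite[Theorem~3.1]{ZN22a} states that it nevertheless has no bad local minima, once the number of observed entries is of order $d_1d_2\log\max\{n_1,n_2\}$ and the features are incoherent. They establish a restricted isometry property (RIP) for IMC and then invoke a theorem of Li et al.~\cite{LLZ20}. That theorem rests in turn on the analysis of a regularized objective in \cite{ZLTW18}. Other proofs of this deterministic step are known, see Table~\ref{table:proofs}. Each of them passes through a separate inequality about low rank matrices.

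\begin{table}[t]
\caption{Proofs that an RIP with bounds $\alpha,\beta$ excludes bad local minima of the unregularized objective. Most of these works treat more general problems than the present one. See Section~\ref{sec:comparison} for details.}
\label{table:proofs}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l c l c}
\hline
Proof & Balancing? & Intermediate estimates & Ratio $\beta/\alpha$\\
\hline
\cite{LLZ20}, used in \cite{ZN22a} & yes & landscape of a regularized objective & $\le 3/2$\\
\cite{McR26} & yes & Procrustes-type inequality & $<6/(\sqrt5+2)$\\
\cite{HLB20} & no & spectral gradient bound, Eckart--Young & $<2$\\
\cite{Zha26} with \cite{HLB20} & no & the same, and a singular value count & $<3$\\
This work & no & none & $<2$ ($<3$ in Remark~\ref{rem:sharp})\\
\hline
\end{tabular}
\end{table}

This work contributes three things. First, we show that no such inequality is needed. At a non-optimal critical point with $V$ of full column rank, we give a direction along which the first-order change of $UV^\top$ is \emph{exactly} the error $UV^\top-M^*$ times an orthogonal matrix. The RIP, applied to these two matrices of equal norm, shows that the curvature is negative (Proposition~\ref{prop:MS}). Rank deficient points are covered by a standard short argument.

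Second, we deduce the theorem of \cite{ZN22a} at full strength (Theorem~\ref{thm:landscape}). The sampling estimate is also proved here. Beyond elementary linear algebra and probability, we use only the Golden--Thompson inequality and the convexity of the trace exponential, and both enter only in that estimate.

Third, we give a half-page proof of the quadratic convergence guarantee for the algorithm \GNIMC{} of \cite{ZN22a} (Theorem~\ref{thm:GNIMC}). The proof of the main theorem does not depend on this part.

\medskip\noindent
{\bf Notation.}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. For a matrix $X$, we write $\|X\|_F$ for the Frobenius norm, $\|X\|_{2,\infty}$ for the largest norm of a row, $\sigma_r(X)$ for the $r$-th largest singular value and $X^\dagger$ for the pseudoinverse. An isometry is a matrix with orthonormal columns. A \emph{reflection} is a matrix $J=I-2P$, where $P$ is an orthogonal projector of any rank, so that $J^\top=J$ and $J^2=I$. Finally, $n=\max\{n_1,n_2\}\geq2$, and logarithms are natural.

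\section{Problem Formulation}\label{sec:problem}
We adopt the setting of \cite{ZN22a}. Let $X^*=AM^*B^\top$, where $M^*\in\R^{d_1\times d_2}$ has rank $r$ and $r\le d_i\le n_i$. As in that work, $A$ and $B$ are taken to be isometries. Orthonormalizing their columns amounts to an invertible linear change of the variables below, which preserves critical points and strict saddles.

\begin{definition}[$\mu$-incoherence]
The isometries $A,B$ are $\mu$-incoherent if $\|A\|_{2,\infty}^2\le\mu d_1/n_1$ and $\|B\|_{2,\infty}^2\le\mu d_2/n_2$.
\end{definition}

The set $\Omega$ of observed entries is uniformly sampled, meaning that it is uniform among the subsets of $[n_1]\times[n_2]$ of a given size $m$. Let $p=m/(n_1n_2)$, and let $\mathcal P_\Omega$ set to zero the entries outside $\Omega$. The theorems considered here concern exact observations, $Y=\mathcal P_\Omega(X^*)$. The factorized IMC problem is
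\begin{align}\label{eq:IMC}\tag{IMC}
\min_{U\in\R^{d_1\times r},\;V\in\R^{d_2\times r}}\ \|\mathcal P_\Omega(AUV^\top B^\top)-Y\|_F^2 .
\end{align}
A critical point is a zero of the gradient. It is a strict saddle if the Hessian there has a negative eigenvalue.

\section{No Bad Local Minima Guarantee}\label{sec:landscape}
The following is Theorem~3.1 of \cite{ZN22a}, with an explicit constant. We prove it in Appendix~\ref{app:landscape}.

\begin{theorem}\label{thm:landscape}
Let $X^*=AM^*B^\top$ have rank $r$, with $\mu$-incoherent $A,B$. Suppose that $\Omega$ is uniformly sampled and
\[
|\Omega|\ge 80\,\mu^2d_1d_2\log n .
\]
Then with probability at least $1-2n^{-2}$, every critical point $(U,V)$ of \eqref{eq:IMC} is a global minimum with $UV^\top=M^*$ or a strict saddle.
\end{theorem}

The constant is unspecified in the original statement, and the proof given there uses $200$. Remark~\ref{rem:sharp} lowers ours to $40$. As in the original, nothing is assumed about the incoherence or the condition number of $X^*$.

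\subsection{From IMC to matrix sensing}
Like \cite{ZN22a}, we separate the randomness from the geometry. Define $\cA:\R^{d_1\times d_2}\to\R^m$ by
\begin{align}\label{eq:A}
\cA(M)=p^{-1/2}\big((AMB^\top)_{ij}\big)_{(i,j)\in\Omega}.
\end{align}
The objective of \eqref{eq:IMC} is $p$ times the matrix sensing objective
\begin{align}\label{eq:MS}\tag{MS}
f(U,V)=\|\cA(UV^\top-M^*)\|^2 .
\end{align}

\begin{definition}
A linear map $\cA$ satisfies a $k$-RIP with bounds $0<\alpha\le\beta$ if
\begin{align}\label{eq:RIP}
\alpha\|M\|_F^2\le\|\cA(M)\|^2\le\beta\|M\|_F^2
\end{align}
whenever $M$ has rank at most $k$.
\end{definition}

The map \eqref{eq:A} samples rows of the isometry $A\otimes B$. Its RIP is therefore an instance of the standard row sampling estimate, compare \cite{Tro11}. The next statement, proven in Appendix~\ref{app:RIP}, takes the place of \cite[Theorem~3.3]{ZN22a}. Let $h(x)=x\log x-x+1$.

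\begin{theorem}\label{thm:RIP}
Let $A,B$ be $\mu$-incoherent, and let $\Omega$ be uniformly sampled with $|\Omega|\ge C\mu^2d_1d_2\log n$ for some $C>0$. Let $0<\alpha<1<\beta$ satisfy $h(\alpha),h(\beta)\ge4/C$. Then with probability at least $1-2n^{-2}$, the map \eqref{eq:A} satisfies \eqref{eq:RIP} for all $M\in\R^{d_1\times d_2}$.
\end{theorem}

\subsection{Negative curvature from two reflections}
The substance of Theorem~\ref{thm:landscape} is the deterministic statement below. The statement is known \cite{HLB20}. Our contribution is its proof, given in Appendix~\ref{app:landscape}.

\begin{proposition}\label{prop:MS}
Let $M^*$ have rank $r$, and let the linear map $\cA$ satisfy a $2r$-RIP with $\beta<2\alpha$. Then every critical point of \eqref{eq:MS} with $UV^\top\ne M^*$ is a strict saddle.
\end{proposition}

Here is the construction, for $V$ of full column rank. Let $E=UV^\top-M^*$. A first reflection $J$ carries the row space of $M^*$ onto the range of $V$, so that $M^*J=WV^\top$ for some $W$. A second reflection $K$ negates the range of $V$. Then, identically in $t$,
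\begin{align*}
(U+tW)(V+tKJV)^\top-M^*\;=\;E+t\,EJK+t^2M^*K .
\end{align*}
At a critical point, $M^*K$ contributes to the $t^2$ coefficient of $f$ exactly as $-E$ would. This coefficient is therefore
\begin{align*}
\|\cA(EJK)\|^2-2\|\cA(E)\|^2 ,
\end{align*}
which is negative by the RIP, because $JK$ is orthogonal.

\subsection{Comparison to prior art}\label{sec:comparison}
We compare our proof with the two main routes to results like Proposition~\ref{prop:MS}.

\textbf{Balancing and alignment} \cite{GJZ17,ZLTW18,LLZ20,McR26}. One first arranges that $U^\top U=V^\top V$, by a regularizer or by a reduction lemma. One then moves towards the nearest balanced factorization of $M^*$. The resulting curvature contains a term that must be compared with $\|E\|_F$. This is done by stacking the factors into a symmetric problem and proving a Procrustes-type inequality. The proof in \cite{ZN22a} relies on this route. We keep its idea of aiming at an aligned factorization of $M^*$. However, we align only one pair of subspaces, and the comparison with $\|E\|_F$ becomes an equality, however unbalanced the factors are.

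\textbf{Fixed points of projected gradient descent} \cite{HLB20,ZBL21,Zha26}. This is the shortest earlier route that we know. Let $G=\cA^*\cA(E)$, where $\cA^*$ is the adjoint. One tests a positive semidefinite Hessian on a direction built from the top singular vectors of $G$ and the $r$-th singular vectors of $UV^\top$, which gives $\sigma_1(G)\le\beta\sigma_r(UV^\top)$. Next, one deduces that $UV^\top$ is a truncated SVD of $UV^\top-G/\beta$. Finally, the Eckart--Young theorem compares it with $M^*$, and the RIP gives a contradiction. T.~Zhang \cite{Zha26} sharpens the last stage by completing a square and counting singular values. In our proof, the first three stages are replaced by the identity above and a four-line lemma that constructs $J$. No singular value is estimated, and no result on best low rank approximation is used. The rank deficient case is the same in both proofs.

\textbf{Sharp thresholds.} McRae and R.~Zhang \cite{MZ26} proved that $\beta<3\alpha$ suffices, as part of a theory that also covers noise, regularization and overparametrization. The conclusion can fail at $\beta=3\alpha$ \cite{ZBL21}. Theorem~\ref{thm:landscape} does not need the sharp threshold, but a small change in our direction attains it (Remark~\ref{rem:sharp}).

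Several of our ingredients are borrowed. The reflection that exchanges two subspaces is classical \cite{Dav58}. Principal angles, from which it is built, were used in \cite{AS21} to find escape directions for matrix factorization on the Grassmannian. The argument for rank deficient factors is that of \cite{HLB20,LLZ20}. To our knowledge, the two-reflection direction and its curvature formula are new.

\section{Recovery Guarantee for GNIMC}\label{sec:GNIMC}
The algorithm \GNIMC{} of \cite{ZN22a} sets $(U_{t+1},V_{t+1})=(U_t+\Delta U,V_t+\Delta V)$, where $(\Delta U,\Delta V)$ minimizes
\[
\|\cA(U_tV_t^\top+U_t\Delta V^\top+\Delta UV_t^\top-M^*)\|
\]
and has the least value of $\|\Delta U\|_F^2+\|\Delta V\|_F^2$ among all minimizers. Let $X_t=AU_tV_t^\top B^\top$ and $\sigma_r^*=\sigma_r(X^*)$. The next result, proven in Appendix~\ref{app:GNIMC}, is \cite[Theorem~5.1]{ZN22a} with its unspecified constant $c$ equal to $20$.

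\begin{theorem}\label{thm:GNIMC}
Let $X^*,A,B$ be as in Theorem~\ref{thm:landscape}, and let $\Omega$ be uniformly sampled with $|\Omega|\ge32\mu^2d_1d_2\log n$. With probability at least $1-2n^{-2}$, every initialization with
\[
\|X_0-X^*\|_F\le\sigma_r^*/20,\qquad\|U_0^\top U_0-V_0^\top V_0\|_F\le\sigma_r^*/40
\]
yields $\|X_{t+1}-X^*\|_F\le(10/\sigma_r^*)\|X_t-X^*\|_F^2$ for all $t\ge0$.
\end{theorem}

The original proof appeals to \cite{ZN22b}, where the imbalance of the factors is tracked along the iterations. We use the balance condition only at $t=0$. After that, the steps are summable, and this keeps the factors away from rank deficiency.

\section{Summary and Discussion}
We reproved the landscape theorem for IMC from a row sampling estimate and one explicit direction of negative curvature, and added a short convergence proof for \GNIMC. The results of \cite{ZN22a} on rank estimation, initialization, runtime and noise were not revisited.

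At a critical point with $V$ of full column rank, our argument needs only the inequality $\|\cA(EJK)\|^2<2\|\cA(E)\|^2$. It would be interesting to know whether this inequality can be verified directly, with fewer samples than a uniform RIP requires.

\appendix

\section{Proof of Theorem~\ref{thm:RIP} (RIP for IMC)}\label{app:RIP}

\subsection{An auxiliary lemma}
We need a special case of the matrix Chernoff bound for sampling without replacement \cite{Tro11}. For completeness we include its standard proof, which combines the method of \cite{AW02} with the comparison argument of \cite{Hoe63,GN10}. It uses two textbook facts on real symmetric matrices: the map $X\mapsto\Tr e^X$ is convex \cite{Car10}, and $\Tr e^{X+Z}\le\Tr(e^Xe^Z)$ (Golden--Thompson, see \cite{Bha97}). The symbol $\preceq$ denotes the positive semidefinite order.

\begin{lemma}\label{lem:chernoff}
Let $(Z_\omega)$ be a finite family of symmetric $D\times D$ matrices with $0\preceq Z_\omega\preceq I$ and average $qI$. Let $\Omega$ be a uniformly random set of $m$ indices, and let $S=\sum_{\omega\in\Omega}Z_\omega$. Then for $0<\alpha<1<\beta$,
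\[
\mathbb P[\lambda_{\min}(S)\le\alpha mq]\le De^{-mq\,h(\alpha)},\qquad
\mathbb P[\lambda_{\max}(S)\ge\beta mq]\le De^{-mq\,h(\beta)} .
\]
\end{lemma}

\begin{proof}
Draw independent uniform indices $\omega_1,\dots,\omega_m$, let $S'=\sum_kZ_{\omega_k}$, and choose $\Omega$ uniformly among the $m$-sets that contain all the draws. By symmetry, $\Omega$ is uniform, and given $\Omega$, each of its elements is drawn once in expectation. Thus $\mathbb E[S'\mid\Omega]=S$.

Let $\theta\in\R$. Since $e^{\theta z}\le1+(e^\theta-1)z$ on $[0,1]$, we have $\mathbb Ee^{\theta Z_{\omega_k}}\preceq(1+q(e^\theta-1))I\preceq e^{q(e^\theta-1)}I$. Apply Jensen's inequality, and then remove the $m$ independent summands one at a time by Golden--Thompson. This gives
\[
\mathbb E\Tr e^{\theta S}\le\mathbb E\Tr e^{\theta S'}\le De^{mq(e^\theta-1)} .
\]
For $x\in\{\alpha,\beta\}$ take $\theta=\log x$. The corresponding event implies $\Tr e^{\theta S}\ge e^{mq\,x\log x}$, and Markov's inequality gives the claim.
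\end{proof}

\subsection{Proof of Theorem~\ref{thm:RIP}}
Let $D=d_1d_2$, and let $z_{ij}\in\R^D$ be the Kronecker product of row $i$ of $A$ and row $j$ of $B$. Then
\[
\sum_{i,j}z_{ij}z_{ij}^\top=A^\top A\otimes B^\top B=I,\qquad\|z_{ij}\|^2\le R:=\frac{\mu^2D}{n_1n_2}.
\]
So Lemma~\ref{lem:chernoff} applies to $Z_{ij}=z_{ij}z_{ij}^\top/R$ with $q=1/(\mu^2D)$. If $v\in\R^D$ lists the entries of $M$ row by row, then $(AMB^\top)_{ij}=\langle z_{ij},v\rangle$, and hence $\|\cA(M)\|^2=v^\top Sv/(mq)$. As $mq\ge C\log n$ and $D\le n^2$, the probability that \eqref{eq:RIP} fails for some $M$ is at most $2De^{-4\log n}\le2n^{-2}$.\qed

\section{Proof of Theorem~\ref{thm:landscape} (No Bad Local Minima)}\label{app:landscape}

\subsection{An auxiliary lemma}
\begin{lemma}\label{lem:reflection}
For any two subspaces of $\R^d$ of the same dimension, some reflection maps one onto the other.
\end{lemma}

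\begin{proof}
Let the isometries $F_1,F_2$ span the two subspaces. Rotating these bases by the singular vectors of $F_1^\top F_2$, we may assume that $F_1^\top F_2$ is diagonal. Then $(F_1+F_2)^\top(F_1-F_2)=0$. Let $P$ be the orthogonal projector onto the range of $F_1-F_2$. The reflection $J=I-2P$ fixes $F_1+F_2$ and negates $F_1-F_2$, so $JF_1=F_2$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:MS} and Theorem~\ref{thm:landscape}}

\begin{proof}[Proof of Proposition~\ref{prop:MS}]
Let $E=UV^\top-M^*\ne0$, and define the linear functional $\ell(M)=\langle\cA(E),\cA(M)\rangle$. Since $E$ has rank at most $2r$, we have $\ell(E)=\|\cA(E)\|^2>0$. Expand $f(U+t\Delta U,V+t\Delta V)$ in $t$. By criticality the linear term vanishes:
\begin{align}\label{eq:critical}
\ell(U\Delta V^\top+\Delta UV^\top)=0\qquad\text{for all }\Delta U,\Delta V .
\end{align}
We must find a direction for which the coefficient of $t^2$,
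\begin{align*}
H=\|\cA(U\Delta V^\top+\Delta UV^\top)\|^2+2\ell(\Delta U\Delta V^\top),
\end{align*}
is negative.

Suppose first that $Va=0$ for a unit vector $a$. As $\ell\neq0$, there are vectors $x,y$ with $\ell(xy^\top)<0$. The direction $(sxa^\top,ya^\top)$ gives $H=\|\cA(Uay^\top)\|^2+2s\,\ell(xy^\top)$, which is negative for large $s$.

Otherwise, the range of $V$ has dimension $r$. By Lemma~\ref{lem:reflection}, a reflection $J$ maps the row space of $M^*$ onto it, so $M^*J=WV^\top$ for some $W\in\R^{d_1\times r}$. Let $Q=V(V^\top V)^{-1}V^\top$ and $K=I-2Q$, and take
\[
\Delta U=W,\qquad\Delta V=KJV .
\]
Since $V^\top=-V^\top K$ and $J^2=I$,
\begin{align*}
U\Delta V^\top+\Delta UV^\top&=UV^\top JK-WV^\top K=EJK,\\
\Delta U\Delta V^\top&=WV^\top JK=M^*K=-E+(UV^\top-2M^*Q).
\end{align*}
The matrix in parentheses has the form $U'V^\top$, so $\ell$ vanishes on it by \eqref{eq:critical}. The matrix $EJK$ has the same rank and Frobenius norm as $E$. Hence
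\[
H=\|\cA(EJK)\|^2-2\|\cA(E)\|^2\le(\beta-2\alpha)\|E\|_F^2<0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
Apply Theorem~\ref{thm:RIP} with $C=80$, $\alpha=7/10$ and $\beta=4/3$. This is allowed because $h(\alpha)=0.0503\ldots$ and $h(\beta)=0.0502\ldots$ both exceed $4/80$. Since $\beta<2\alpha$, Proposition~\ref{prop:MS} shows that every critical point with $UV^\top\neq M^*$ is a strict saddle. A point with $UV^\top=M^*$ has objective value zero, so it is a global minimum.
\end{proof}

This completes the proof of the main theorem. The following optional remark recovers the sharp threshold of \cite{MZ26} for problem \eqref{eq:MS}.

\begin{remark}\label{rem:sharp}
Proposition~\ref{prop:MS} holds whenever $\beta<3\alpha$. Only the full rank case needs a change. Let $\Pi=JQJ$, the projector onto the row space of $M^*$, and let $Z=E(I-\Pi)=UV^\top(I-\Pi)$. Add $(I-Q)JV$ to $\Delta V$. This adds $ZJK$ to $U\Delta V^\top$ and $M^*(I-Q)$ to $\Delta U\Delta V^\top$. Therefore
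\begin{align*}
H&=\|\cA((E+Z)JK)\|^2-4\|\cA(E)\|^2\\
&=\|\cA((E+Z)JK)\|^2+\tfrac12\|\cA(E-3Z)\|^2-\tfrac92\|\cA(E+Z)\|^2,
\end{align*}
where the second line uses $\ell(Z)=0$. The matrices $E+Z$ and $E-3Z$ equal $E\Pi\pm2E(I-\Pi)$. They have rank at most $2r$ and a common Frobenius norm $\nu>0$. Thus $H\le\frac32(\beta-3\alpha)\nu^2<0$. As $h(0.55)$ and $h(1.5)$ exceed $1/10$, Theorem~\ref{thm:landscape} holds with $40$ in place of $80$.
\end{remark}

\section{Proof of Theorem~\ref{thm:GNIMC} (Quadratic Convergence)}\label{app:GNIMC}
Since $h(1/2)$ and $h(2)$ exceed $4/32$, Theorem~\ref{thm:RIP} shows that with probability at least $1-2n^{-2}$,
\begin{align}\label{eq:compare}
\|\cA(M)\|\le\|\cA(M')\|\quad\Longrightarrow\quad\|M\|_F\le2\|M'\|_F\qquad\text{for all }M,M' .
\end{align}
We work on this event. Dividing $M^*$ by $\sigma_r^*$ and all factors by $\sqrt{\sigma_r^*}$, we may assume that $\sigma_r(M^*)=1$.

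We first analyze a single step. The quadratic bound on the distance to the tangent space is known, see \cite{WCCL16} and the related convergence analysis in \cite{LHLZ20}. The bound on the minimal norm step is as in \cite{ZN22b}.

\begin{lemma}\label{lem:step}
Suppose that $\sigma_r(U),\sigma_r(V)\ge1/2$, and let $E=UV^\top-M^*$ and $\varepsilon=\|E\|_F$. Then the \GNIMC{} step from $(U,V)$ satisfies
\[
\|\Delta U\|_F^2+\|\Delta V\|_F^2\le16\varepsilon^2,\qquad\|(U+\Delta U)(V+\Delta V)^\top-M^*\|_F\le10\varepsilon^2 .
\]
\end{lemma}

\begin{proof}
The matrix $T=U\Delta V^\top+\Delta UV^\top$ minimizes $\|\cA(E+T)\|$ over the linear space $\mathcal T$ of all matrices $UV'^\top+U'V^\top$. Thus $-\cA(T)$ is an orthogonal projection of $\cA(E)$, and $\|T\|_F\le2\varepsilon$ by \eqref{eq:compare}.

Let $Q=VV^\dagger$, $U'=TQ(V^\dagger)^\top$ and $V'^\top=U^\dagger T(I-Q)$. The columns of $T(I-Q)$ lie in the range of $U$, so $UV'^\top+U'V^\top=T$. Since the step has minimal norm,
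\[
\|\Delta U\|_F^2+\|\Delta V\|_F^2\le\|U'\|_F^2+\|V'\|_F^2\le4\|TQ\|_F^2+4\|T(I-Q)\|_F^2\le16\varepsilon^2 .
\]
Next, with $M=UV^\top$,
\[
E+E(M^*)^\dagger E=M+M(M^*)^\dagger E-M^*(M^*)^\dagger M\in\mathcal T .
\]
Comparing $T$ with the negative of this matrix and using \eqref{eq:compare}, we get $\|E+T\|_F\le2\|E(M^*)^\dagger E\|_F\le2\varepsilon^2$. The new error is $E+T+\Delta U\Delta V^\top$, and its norm is at most $2\varepsilon^2+8\varepsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:GNIMC}]
Let $\varepsilon_t=\|U_tV_t^\top-M^*\|_F=\|X_t-X^*\|_F$ and $s=\sigma_r(U_0)$. By Weyl's inequalities and $V_0^\top V_0\preceq U_0^\top U_0+I/40$,
\[
(19/20)^2\le\sigma_r(U_0V_0^\top)^2=\sigma_r(U_0V_0^\top V_0U_0^\top)\le s^4+s^2/40 .
\]
Hence $\sigma_r(U_0)\ge0.9$, and likewise $\sigma_r(V_0)\ge0.9$.

Suppose that Lemma~\ref{lem:step} applies at all steps before $t$. Then $\varepsilon_k\le2^{-k}/20$ for $k\le t$, so each factor has moved by at most $\sum_{k<t}4\varepsilon_k\le0.4$ in Frobenius norm. Thus $\sigma_r(U_t),\sigma_r(V_t)\ge1/2$, and the lemma applies at step $t$ as well. By induction, $\varepsilon_{t+1}\le10\varepsilon_t^2$ for all $t$.
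\end{proof}

\end{document}
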